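# Uniqueness Implies Convergence: Heterogeneous Learning Rates and Smooth Fictitious Play in Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth fictitious play (SFP) can cycle forever around a unique equilibrium. We show that heterogeneous learning rates inside each population remove this obstruction in great generality. Agent $k$ uses step sizes of order $t^{-a_k}$, where the exponents have any atomless distribution on $(0,1]$, however close to the classical value $1$. Take any finite game whose Quantal Response Equilibrium (QRE) stays unique when payoffs are slightly perturbed and part of the agents is frozen. We prove that every agent converges to the QRE, whatever the initial beliefs. For network games we obtain an exact criterion: SFP converges to a limit independent of initial beliefs for all stand-alone payoffs if and only if the QRE is unique for all stand-alone payoffs. With slowly vanishing smoothing, play converges to an exact Nash equilibrium on every network whose Nash equilibrium is generically unique. This class contains all competitive networks, Jordan's game, and games in which fictitious play is chaotic.

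## 1 Introduction

Smooth fictitious play is a basic account of how boundedly rational agents might arrive at equilibrium [7]. Each agent averages what it has seen and plays a logit response to that average. The rest points are the QRE [19]. Global convergence is known for a short list of classes, notably zero-sum, potential and supermodular games [11, 12]. Outside this list, even uniqueness of equilibrium gives no guarantee. Fictitious play cycles in the games of Shapley [24] and Jordan [16], and a small amount of smoothing does not restore convergence [1].

These counterexamples place one learner in each role, whereas real populations are heterogeneous. Fudenberg and Takahashi [8] allow agents to hold different beliefs, and give conditions under which the population eventually behaves like one representative agent. Hu, Soh and Piliouras [13] study heterogeneous beliefs in network games. They prove that beliefs homogenize, establish convergence for competitive networks and for coordination on stars, and show numerically that heterogeneity affects equilibrium selection.

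In the model of [13], all agents share one learning rate. This is why the limiting dynamics are the homogeneous ones, with the same cycles. Experimental subjects, however, differ in how quickly they discount the past [3]. We therefore ask:

*Can heterogeneity lead a population to an equilibrium that a homogeneous population misses? If so, in exactly which games?*

**Model and Solutions.** We change one ingredient of the model of [13]. The common step size $(\lambda+t+1)^{-1}$ becomes $(\lambda+t+1)^{-a_k}$, where the exponents have an atomless distribution. The uniform distribution on $[0.99,1]$ is an example. The distribution does not depend on the game and can be the same in every population.

Our main tool is a Lyapunov function that needs no zero-sum, potential or order structure (Proposition 1). It compares each agent's belief with the equilibrium that would prevail if all slower agents stopped learning. It yields the following results.

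- In any finite game, robust uniqueness of the QRE implies global convergence (Theorem 1). This also holds for large finite populations in which agents observe only their own matches (Theorem 2).
- Every network has a threshold $\beta^*$ for the rationality parameter. Up to $\beta^*$, SFP converges globally for all stand-alone payoffs. Beyond it, some stand-alone payoffs produce several QRE (Theorem 3).
- The threshold is infinite exactly when the Nash equilibrium is unique for almost all stand-alone payoffs. A single game-independent rule converges to an exact Nash equilibrium on all such networks (Theorem 4).
- In an arbitrary game, only real eigenvalues can obstruct local convergence (Theorem 5).

These theorems concern the exact discrete-time process, with no moment closure. They are asymptotic. Even a narrow spread of exponents eventually makes the ratios of step sizes large, and our bounds on the time this takes are very large.

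**Related Works.** The closest work is by Leslie and Collins [18], who build on two-timescale stochastic approximation [2] and give each *player* its own time scale. Their general result assumes global attractors for the faster levels of the hierarchy. They verify convergence in particular cases, including Shapley's game and $N$-player matching pennies. We borrow their idea of letting faster learners equilibrate against slower ones. It also has antecedents in the Fisher–Fuller stabilization theorem [5] and Murty's least-index method [20]. What is new here is that, when time scales vary *within* populations, the required stability follows from uniqueness. Proposition 2 gives an open set of games that we cover and that no choice of one rate per population stabilizes. Masuda [21] observed earlier that heterogeneous adaptation rates can stabilize equilibria in particular evolutionary games.

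For Q-learning, global convergence to a unique QRE is known in competitive networks [17], in weighted monotone games [14], and under sufficient exploration [14, 15]; see also [28] on spectral thresholds for logit fixed points. Our criterion is necessary as well as sufficient, and it covers non-monotone games at arbitrarily low exploration. Sign conditions on minors are a classical route to uniqueness [22, 23], and the degree argument in Theorem 4 belongs to that tradition.

Higher-order rules designed for a given game can stabilize mixed equilibria locally [26]. Random search reaches equilibrium in generic games [6, 9]. Our agents use neither anticipation nor search. The impossibility theorem of Hart and Mas-Colell [10] does not apply, since our state is a profile of beliefs rather than a strategy profile.

## 2 Preliminaries

**Population Network Games.** There are $n$ populations with disjoint finite strategy sets $S_i$. Let $d=\sum_i|S_i|$, and let $\Delta=\prod_i\Delta_i\subset\mathbb R^d$ be the product of the simplices. A *game* is a $C^1$ map $u$ from a neighborhood of $\Delta$ to $\mathbb R^d$, where $u_s(x)$ is the payoff to strategy $s$ at the profile $x$. This includes every finite normal-form game. A *network game* has the form
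$$u(x)=Ax+b.$$
The block $A_{ij}$ is the payoff matrix of population $i$ against its neighbor $j$, and is zero off the edges. The vector $b$ collects the *stand-alone payoffs*, such as the costs of the strategies.

For $\beta>0$, the logit response $F:\Delta\to\Delta$ is
$$F_s(x)=\frac{e^{\beta u_s(x)}}{\sum_{s'\in S_i}e^{\beta u_{s'}(x)}},\qquad s\in S_i .$$
A QRE is a fixed point of $F$. We write $|\cdot|$ for the Euclidean norm and $L$ for a Lipschitz constant of $F$. A vector $\theta\in[0,1]^n$ acts on $\mathbb R^d$ by multiplying block $i$ by $\theta_i$.

For $z\in\mathbb R^d_{\ge0}$, let $H(z)$ be block diagonal with blocks $\operatorname{diag}(z_i)-z_iz_i^\top/\|z_i\|_1$, read as zero when $z_i=0$. The map $H$ is continuous, and differentiating $F$ gives
$$\theta\,DF(x)=H(\beta\theta F(x))\,Du(x).$$
For a $d\times d$ matrix $A$, we put $D_A(z)=\det(I-H(z)A)$.

**Frozen Agents.** Suppose that a fraction $1-\theta_i$ of each population is frozen at the mixed strategy $p_i$. The remaining agents face the *reduction*
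$$u^{\theta,p}(q)=u\big(\theta q+(1-\theta)p\big),\qquad \theta\in[0,1]^n,\ p\in\Delta .$$
A *perturbation* of $u$ is a game $(1+\varepsilon)u+b'$ with $b'\in\mathbb R^d$. Its size is $|\varepsilon|+|b'|$.

**Definition 1.** A game has *robust uniqueness* at $\beta$ if every reduction of every sufficiently small perturbation has exactly one QRE.

**Smooth Fictitious Play.** The agents form a measure space with measure $m$, in which each population has mass one. Agent $k$ has an exponent $a_k\in(0,1]$ and a belief $\mu_k(t)\in\Delta$, both measurable in $k$. In a network game, beliefs about non-neighbors play no role.

If $k$ belongs to population $i$, let $F^k$ be $F$ with all blocks except block $i$ set to zero. Fix $\lambda\ge0$, and put $\tau=\lambda+t+1$ and $\alpha_k(t)=\tau^{-a_k}$. The process is
$$\bar x(t)=\int F^k(\mu_k(t))\,dm(k),\qquad \mu_k(t+1)=\mu_k(t)+\alpha_k(t)\big(\bar x(t)-\mu_k(t)\big).\tag{1}$$
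The choice $a_k\equiv1$ is the model of [13]. We call the system *diffuse* if no exponent is shared by a positive mass of agents.

## 3 Belief Dynamics with Heterogeneous Learning Rates

Definition 1 only counts equilibria. Our first step turns it into a quantitative estimate.

**Lemma 1 (Error Bound).** *Under robust uniqueness, there is $M<\infty$ such that for all $(\theta,p)$, the equation $Z=\theta F(Z)+(1-\theta)p$ has a unique solution $Z\in\Delta$, and*
$$|x-Z|\le M\,\big|x-\theta F(x)-(1-\theta)p\big|\qquad\text{for all }x\in\Delta.\tag{2}$$

We now order the agents by speed. For $a\in[0,1]$, let $\theta_a$ list the fraction of each population with exponent at most $a$. The slower agents contribute
$$c_a=\int_{a_l>a}F^l(\mu_l)\,dm(l)$$
to mean play, and this vector has the form $(1-\theta_a)p$. The *target* $Z_a$ is the solution of
$$Z_a=\theta_aF(Z_a)+c_a .$$
In particular, $Z_0=\bar x$ is current play and $Z_1=x^*$ is the QRE.

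Fix a positive $\Lambda\ge ML$. Put $G(a)=m\{l:a_l\le a\}$, $g(a)=e^{10\Lambda G(a)}$ and $\bar g=e^{10\Lambda n}$. Our Lyapunov function is
$$W=\sup_k\frac{|\mu_k-Z_{a_k}|}{g(a_k)} .$$
Two quantities measure heterogeneity. The first, $\eta$, is the largest mass of agents sharing one exponent. The second is
$$\delta(t)=\sup_k\int_{a_l>a_k}\frac{\alpha_l(t)}{\alpha_k(t)}\,dm(l).$$
For every $h>0$,
$$\delta(t)\le\sup_a\big(G(a+h)-G(a)\big)+n\tau^{-h}.\tag{3}$$
In a diffuse system $G$ is uniformly continuous, so $\eta=0$ and $\delta\to0$ as $\tau\to\infty$.

**Proposition 1 (Contraction of Beliefs).** *Assume (2) and $\eta\le1/(10\Lambda)$. Write $\underline\alpha(t)=\inf_k\alpha_k(t)$.*

1. *Every profile of beliefs satisfies $\sup_k|\mu_k-x^*|\le\frac32\bar gW$.*
2. *If $\delta(t)\le1/(5\Lambda\bar g)$, then $W(t+1)\le(1-\underline\alpha(t)/2)\,W(t)$.*
3. *Under the same condition, suppose that agents observe $\bar x(t)+\xi\in\Delta$ in place of $\bar x(t)$, where $|\xi|\le\varepsilon/4$. Then $(W(t+1)-\varepsilon)_+\le(1-\underline\alpha(t)/2)\,(W(t)-\varepsilon)_+$.*

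*Proof sketch.* An agent can miss its target for two reasons. Faster agents may have missed theirs, but this influence runs in one direction and is absorbed by the weight $g$. Slower agents may move the target, but their combined relative speed is at most $\delta(t)$. Appendix A gives the full proof.

## 4 Convergence of Smooth Fictitious Play

### 4.1 General Games

**Theorem 1 (Robust Uniqueness Implies Convergence).** *Let the system be diffuse, and let the game have robust uniqueness at $\beta$, with QRE $x^*$. Then, uniformly over initial beliefs,*
$$\sup_k|\mu_k(t)-x^*|=O(t^{-1/2}).$$
*If all exponents are at most $\bar a<1$, the bound improves to $O(\exp(-t^{1-\bar a}/2))$. The agents' mixed strategies converge at the same rate.*

*Consequently, a game has robust uniqueness if and only if, in every reduction of every sufficiently small perturbation, beliefs converge to a limit that does not depend on their initial values.*

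Neither the continuum nor the observation of mean play is essential.

**Theorem 2 (Finite Populations with Private Observations).** *Under robust uniqueness, there is $N$ with the following property. Let each population consist of finitely many, and at least $N$, equally weighted agents with distinct exponents. Let each agent replace $\bar x(t)$ in its update by a private observation in $\Delta$ whose conditional mean, given the past, is $\bar x(t)$. Then all beliefs converge to $x^*$ almost surely.*

For example, each agent may observe only the realized actions of randomly matched opponents.

### 4.2 Network Games

In a network game, the criterion can be stated without frozen agents. Define
$$\beta^*(A)=\inf\big\{\max_i\|z_i\|_1:\ z\ge0,\ D_A(z)=0\big\}\in(0,\infty].$$

**Theorem 3 (Convergence up to the Uniqueness Threshold).** *Fix $A$, $\beta$, and a diffuse system with the same exponent distribution in every population. The following are equivalent.*

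1. *For every $b$, the game $Ax+b$ has a unique QRE.*
2. *For every $b$, all beliefs converge to a limit that does not depend on the initial beliefs.*
3. *$\beta\le\beta^*(A)$.*

*If $\beta<\beta^*(A)$, each game $Ax+b$ has robust uniqueness, so Theorems 1 and 2 apply.*

We next identify the networks on which convergence holds at every $\beta$. A *support* is a set $T$ of strategies that meets each $S_i$. Choose a base strategy $s_i\in T\cap S_i$ for each $i$. Let $N_T$ have the columns $e_s-e_{s_i}$, for all $i$ and all $s\in T\cap S_i\setminus\{s_i\}$. Put
$$\chi(T)=\det(-N_T^\top AN_T),$$
where the empty determinant is $1$. We call $A$ *determinate* if $\chi(T)\ge0$ for every support.

**Theorem 4 (Convergence to Nash Equilibrium).** *The following are equivalent: (i) $A$ is determinate; (ii) $\beta^*(A)=\infty$; (iii) for Lebesgue-almost every $b$, the game $Ax+b$ has a unique Nash equilibrium.*

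*Suppose that these hold and that the exponents have a bounded density. Let agents use $\beta_t=\log\log\log(t+16)$ at time $t$. Then, for every $b$, there is a Nash equilibrium to which all beliefs and mixed strategies converge, from all initial beliefs.*

Competitive networks are determinate. Indeed, suppose that $\sum_i\omega_ix_i^\top(Ax)_i=0$ on $\Delta$ for positive weights $\omega_i$. Then a positive rescaling of its rows makes $N_T^\top AN_T$ skew-symmetric, so $\chi(T)\ge0$. Section 5 shows that the determinate class is much larger.

### 4.3 Beyond Uniqueness

Homogeneous SFP is linearly unstable at a QRE as soon as $DF$ has an eigenvalue with real part above $1$. Under heterogeneity, non-real eigenvalues cease to matter.

**Theorem 5 (Local Convergence).** *Let the system be diffuse, with the same exponent distribution in every population. Let $x^*$ be a QRE of any game, and let $J=DF(x^*)$.*

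1. *If $J$ has no eigenvalue in $[1,\infty)$, then for all large $\lambda$, beliefs that start uniformly close enough to $x^*$ stay close and converge to it.*
2. *If $J$ has an eigenvalue in $(1,\infty)$, the linearization of (1) at $x^*$ has an unbounded solution.*

Part 2 shows why uniqueness in a single game does not ensure stability. Any smooth map from $\Delta$ into its relative interior is a logit response, with $u=\beta^{-1}\log F$. Identify a 2-simplex with a triangle in $\mathbb C$ centered at $0$, and take $F(w)=h(|w|)w$. Let $h$ be smooth and complex-valued, equal to $2$ near $0$, zero outside a small interval, and never equal to $1$. Then the QRE is unique, but $J$ has the eigenvalue $2$.

## 5 Examples: Convergence Where Homogeneous Learning Fails

### 5.1 Matching Pennies on a Ring

**Game Description.** Each of $n\ge3$ populations on a ring has two strategies. The first $n-1$ populations earn $+1$ for matching their successor and $-1$ otherwise. The last has the opposite payoffs. For $n=3$ this is Jordan's game [16]. There the nonzero eigenvalues of $DF$ at the QRE are $\beta$ times the cube roots of $-1$, so homogeneous SFP is unstable for $\beta>2$; see [1].

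**Results.** The matrix $N_T^\top AN_T$ is a principal submatrix of a cyclic matrix with $n-1$ entries equal to $4$ and one equal to $-4$. Its nonempty proper principal minors vanish, and the full support has $\chi=4^n$. The network is therefore determinate. Diffuse SFP converges globally for every $n$, $\beta$ and $b$.

### 5.2 A Family of Chaotic Two-Population Games

**Game Description.** For two populations, write $A_{12}=B$ and $A_{21}=-C^\top$. Let $\operatorname{circ}(a,b,c)$ have rows $(a,b,c)$, $(c,a,b)$, $(b,c,a)$. Sparrow, van Strien and Harris [25] study
$$B=\operatorname{circ}(1,0,\gamma),\qquad C=\operatorname{circ}(\gamma,-1,0).$$
Continuous-time fictitious play has an attracting cycle for $0\le\gamma<(\sqrt5-1)/2$, and chaotic orbits for a range of larger $\gamma<1$ [25, 27].

**Results.** With two populations, $\chi(T)=0$ unless the two parts of $T$ have equal size. In that case,
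$$\chi(T)=\det(N_1^\top BN_2)\,\det(N_1^\top CN_2),\tag{4}$$
where $N_1,N_2$ are the blocks of $N_T$. The $2\times2$ supports give the values
$$(2-\gamma)(1+2\gamma),\qquad(1+\gamma)(2+\gamma),\qquad(2\gamma-1)(1-\gamma).$$
On the full support, both factors in (4) are nonnegative, because a circulant acts on the tangent plane as multiplication by a complex number. Hence Theorems 1–4 give global convergence for all $\gamma\in[1/2,1]$, a range that includes both periodic and chaotic cases.

Shapley's game, $\gamma=0$, is not determinate, and for it we prove only local convergence. At its uniform QRE, the nonzero eigenvalues of $J$ are $\pm(\beta/3)e^{\pm i\pi/3}$. Theorem 5 thus applies at every $\beta$, whereas homogeneous SFP is unstable for $\beta>6$.

### 5.3 Heterogeneity Across Populations Is Not Enough

One might hope to obtain the same conclusions by giving each population its own rate, as in [18]. This is not possible.

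**Proposition 2 (Failure of One Rate per Population).** *There is a nonempty open set of determinate $4\times4$ games with the following property. In each of them, for all large $\beta$, the QRE is linearly unstable under $\dot\mu_i=r_i(F_i(\mu)-\mu_i)$ for all $r_1,r_2>0$. It is also linearly unstable when either population responds instantaneously to the other.*

## 6 Conclusions

When learning rates are diffuse within populations, global convergence of SFP reduces to a static question about uniqueness of equilibrium. On networks, the convergence threshold equals the uniqueness threshold, and competitive networks are one case of a much larger class on which both are infinite. Two questions remain open: how long convergence actually takes, and what happens globally beyond the threshold.

## Appendix A: Proofs omitted in Section 3

We use the following standard consequence of the Lefschetz–Hopf theorem [4]. If a $C^1$ map $\Psi$ from $\Delta$ into its relative interior has a fixed point with $\det(I-D\Psi)<0$, then it has another fixed point. Indeed, that point has index $-1$, whereas the total index is $+1$. Our Jacobians take values in the tangent space of $\Delta$, so the determinant can be computed there or in $\mathbb R^d$.

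**Lemma 2.** *Let $A$ be any $d\times d$ matrix.*

1. *If no block of $z\ge0$ vanishes, then*
$$D_A(z)\prod_i\|z_i\|_1=P(z):=\sum_{\text{supports }T}\chi(T)\prod_{s\in T}z_s.$$
2. *If $D_A(z^0)=0$, then $D_A$ is negative at points arbitrarily close to $z^0$ that have the same zero coordinates.*

*Proof.* Let $E$ be the $d\times n$ matrix whose columns are the indicators of the $S_i$, and let $Q=\operatorname{diag}(z)$. Consider
$$\begin{pmatrix}I-QA&QE\\-E^\top&0\end{pmatrix}.$$
Add $E^\top$ times the first block row to the second. Then take the Schur complement of $E^\top QE=\operatorname{diag}(\|z_i\|_1)$. This shows that the determinant is $D_A(z)\prod_i\|z_i\|_1$.

On the other hand, $z_s$ occurs only in row $s$ of the displayed matrix, and it occurs affinely. By multilinearity, the coefficient of $\prod_{s\in T}z_s$ is
$$\det\begin{pmatrix}-A_{TT}&E_T\\-E_T^\top&0\end{pmatrix}.$$
This vanishes if $T$ misses a population. Otherwise, pass to the unimodular basis of $\mathbb R^T$ formed by the columns of $N_T$ and the base strategies. In this basis $E_T^\top$ becomes $(0\ \ I)$, and the determinant reduces to $\chi(T)$. This proves part 1.

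For part 2, delete the zero coordinates of $z^0$ and any population left without strategies. This does not change $D_A$ on the corresponding face, so we may assume $z^0>0$. The polynomial $P$ is affine in each variable, hence harmonic. It is nonconstant, because pure profiles have $\chi=1$. By the strong minimum principle, $z^0$ is not a local minimum of $P$. ∎

### Proof of Lemma 1

The relations $Z=\theta q+(1-\theta)p$ and $q=F(Z)$ give a bijection between solutions $Z$ and QRE $q$ of $u^{\theta,p}$. Hence $Z$ exists and is unique.

We claim that $I-\theta DF(Z)$ is invertible. Suppose not, and put $q=F(Z)$, $A=Du(Z)$ and $z^0=\beta\theta q$. Then $D_A(z^0)=0$. Fix a small $\varepsilon>0$. By Lemma 2, choose $z$ close to $z^0$, with the same zero coordinates, such that $D_A(z)<0$. Write
$$z=(1+\varepsilon)\beta\theta'q',$$
where $q'\in\Delta$ is close to $q$, and $q'_i=q_i$ whenever $\theta_i=0$.

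Coordinatewise we have $\theta q\le Z$. Since $\varepsilon>0$, also $\theta'q'\le Z$ once $z$ is close enough to $z^0$. Therefore $\theta'\in[0,1]^n$, and $Z=\theta'q'+(1-\theta')p'$ for some $p'\in\Delta$.

Let $F'$ be the logit response of the perturbation
$$(1+\varepsilon)u+\beta^{-1}\big(\log q'-(1+\varepsilon)\log q\big).$$
Then $F'(Z)=q'$, so $q'$ is a QRE of its reduction by $(\theta',p')$. Moreover,
$$\det(I-DF'(Z)\theta')=\det(I-\theta'DF'(Z))=D_A(z)<0.$$
This reduction therefore has a second QRE. The perturbation can be made arbitrarily small, which contradicts robust uniqueness. The claim follows.

Now suppose that no $M$ satisfies (2). Then there are $\theta^j,p^j$, with solutions $Z^j$, and points $x^j\ne Z^j$ such that
$$\frac{|x^j-Z^j-\theta^j(F(x^j)-F(Z^j))|}{|x^j-Z^j|}\to0 .$$
Pass to a subsequence along which all these sequences converge and $(x^j-Z^j)/|x^j-Z^j|\to v$. The limits of $x^j$ and $Z^j$ solve the same limiting equation, so both equal its solution $Z$. As $F$ is $C^1$, we obtain $(I-\theta DF(Z))v=0$ with $|v|=1$. This contradicts the claim. ∎

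### Proof of Proposition 1

*Step 1: the weight.* For $v<G(a)$,
$$m\{l:a_l\le a,\ G(a_l)>v\}\le G(a)-v+\eta .$$
This is clear for $v<0$. For $v\ge0$, let $a'=\inf\{s:G(s)>v\}$. Then $G(a')\ge v$ by right continuity, and the agents in question have exponents in $[a',a]$.

With $\kappa=10\Lambda$, the layer-cake formula now gives
$$\int_{a_l\le a}g(a_l)\,dm\le\int_{-\infty}^{G(a)}\kappa e^{\kappa v}\big(G(a)-v+\eta\big)\,dv=\Big(\frac1\kappa+\eta\Big)g(a)\le\frac{g(a)}{5\Lambda}.$$

*Step 2: faster agents.* Let $Y=\sup_k|\bar x-\mu_k|/g(a_k)$, which is finite. By the definition of $\bar x$,
$$\bar x-\theta_aF(\bar x)-c_a=\int_{a_l\le a}\big(F^l(\mu_l)-F^l(\bar x)\big)\,dm .$$
Hence (2) and Step 1 give
$$|\bar x-Z_a|\le\Lambda\int_{a_l\le a}|\mu_l-\bar x|\,dm\le\tfrac15Yg(a).$$
The triangle inequality yields $Y\le W+Y/5$. Therefore
$$Y\le\tfrac54W,\qquad|\bar x-Z_a|\le\tfrac14Wg(a).\tag{5}$$
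Since $Z_1=x^*$, part 1 follows.

*Step 3: slower agents.* Primes denote values after one update with observation $\bar x+\xi$. Fix $k$ and put $a=a_k$. Apply (2) to the new equation at the old target $Z_a$. This gives
$$|Z_a'-Z_a|\le M|c_a'-c_a|\le\Lambda\int_{a_l>a}\alpha_l\big(|\bar x-\mu_l|+|\xi|\big)\,dm .$$
By (5) and the assumption on $\delta(t)$, the right side is at most
$$\alpha_k\Lambda\delta(t)\big(\tfrac54\bar gW+|\xi|\big)\le\alpha_k\big(\tfrac14W+|\xi|\big).$$

*Step 4: contraction.* We have
$$\mu_k'-Z_a'=(1-\alpha_k)(\mu_k-Z_a)+\alpha_k(\bar x-Z_a+\xi)+(Z_a-Z_a').$$
Using (5), Step 3, $\alpha_k\le1$ and $g\ge1$, we obtain
$$\frac{|\mu_k'-Z_a'|}{g(a)}\le\Big(1-\frac{\alpha_k}2\Big)W+2\alpha_k|\xi|.\tag{6}$$
If $|\xi|\le\varepsilon/4$, the right side is at most $\varepsilon+(1-\alpha_k/2)(W-\varepsilon)$. Taking the supremum over $k$ proves part 3. Part 2 is the case $\varepsilon=0$. ∎

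***Remarks:*** *The proof also applies to constant step sizes $\alpha_k=R^{-a_k}$. In a diffuse system with $R$ large, it gives geometric convergence of discounted SFP under robust uniqueness.*

## Appendix B: Proofs omitted in Section 4

### Proof of Theorem 1

By Lemma 1 and (3), Proposition 1 applies from a time $t_0$ that does not depend on the initial beliefs. Also $W(t_0)\le\operatorname{diam}\Delta$. Multiplying the contraction factors gives both rates, using $\underline\alpha\ge1/\tau$ and $\underline\alpha\ge\tau^{-\bar a}$ respectively. Strategies are Lipschitz functions of beliefs.

For the equivalence, note three facts. Reductions commute with perturbations, a reduction of a reduction is a reduction, and small perturbations compose to a small perturbation. Thus every reduction of a sufficiently small perturbation inherits robust uniqueness, and the first part applies to it. Conversely, if all agents initially believe the same QRE, then (1) is stationary. Two QRE therefore give two different limits. ∎

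### Proof of Theorem 2

Take $N\ge10n\Lambda$, so that $\eta\le n/N\le1/(10\Lambda)$. If $h$ is the smallest gap between distinct exponents, then $\delta(t)\le n\tau^{-h}\to0$.

Let $\hat x_k(t)$ be the observation of agent $k$. Define $\zeta_k(0)=0$ and
$$\zeta_k(t+1)=(1-\alpha_k(t))\zeta_k(t)+\alpha_k(t)\big(\hat x_k(t)-\bar x(t)\big).$$
Then $\zeta_k(t)$ is a sum of bounded martingale differences with the deterministic weights
$$w_s=\alpha_k(s)\prod_{s<r<t}(1-\alpha_k(r)),\qquad s<t.$$
These weights sum to at most one. They are nondecreasing in $s$, because $(\tau+1)^{a_k}-\tau^{a_k}\le1$. Hence $\sum_sw_s^2\le\alpha_k(t-1)$. Azuma's inequality and the Borel–Cantelli lemma give $\zeta_k(t)\to0$ almost surely.

The corrected beliefs $\nu_k=\mu_k-\zeta_k$ satisfy $\nu_k'=\nu_k+\alpha_k(\bar x-\nu_k)$, so they stay in $\Delta$. They follow (1) with the observation error
$$\xi=\bar x-\int F^k(\nu_k)\,dm,$$
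which tends to zero almost surely. Since $\sum_t\underline\alpha(t)=\infty$, part 3 of Proposition 1, applied to $(\nu_k)$, gives $\limsup W\le\varepsilon$ for every $\varepsilon>0$. Part 1 completes the proof. ∎

### Proof of Theorem 3

We begin with an exact secant formula. Within one population, let $q_s\propto e^{y_s}$ and $q_s'\propto e^{y_s'}$. Let
$$\ell_s=\frac{q_s-q_s'}{\log q_s-\log q_s'}$$
be the logarithmic mean, with $\ell_s=q_s$ if $q_s=q_s'$. Then $q_s-q_s'=\ell_s(y_s-y_s'-c)$ for a constant $c$. Summing over $s$ determines $c$ and gives
$$q-q'=H(\ell)(y-y').$$
The logarithmic mean of distinct numbers is below their arithmetic mean. So $\|\ell\|_1<1$ unless $q=q'$, in which case we replace $\ell$ by $0$.

Consequently, for all $x,x'\in\Delta$ and all $\theta$, there is $z\ge0$ with $\|z_i\|_1\le\theta_i\beta$ and $\|z_i\|_1<\beta$ such that
$$x-x'-\theta\big(F(x)-F(x')\big)=(I-H(z)A)(x-x').\tag{7}$$
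If $\beta\le\beta^*$, this matrix is invertible. Every reduction then has a unique QRE, for every $b$.

*Case $\beta<\beta^*$.* A perturbation amounts to changing $b$ and replacing $\beta$ by $(1+\varepsilon)\beta$. Robust uniqueness follows, and Theorem 1 gives convergence.

*Case $\beta=\beta^*$.* The QRE $x^*$ is unique, as just shown. Fix $a^\circ$ with $G(a^\circ)<n$. All entries of $\theta_{a^\circ}$ equal $G(a^\circ)/n<1$. By (7) and compactness, (2) holds uniformly for $\theta\le\theta_{a^\circ}$.

Repeat the proof of Proposition 1, restricting the suprema in $W$ and $Y$ to $a_k\le a^\circ$. Steps 1 and 2 are unchanged for $a\le a^\circ$. In Step 3, use instead
$$|Z_a'-Z_a|\le\alpha_k\Lambda\delta(t)\operatorname{diam}\Delta .$$
This yields (6) with $|\xi|$ replaced by a quantity that tends to zero. Hence $W\to0$, and so $Y\to0$.

Letting $G(a^\circ)\uparrow n$ shows that $\mu_k-\bar x\to0$ for almost every agent. Therefore $\bar x-F(\bar x)\to0$. By compactness and uniqueness, $\bar x\to x^*$. Since $\sum_t\alpha_k(t)=\infty$, every belief converges to $x^*$.

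*Case $\beta>\beta^*$.* By Lemma 2 and continuity, there is $z>0$ with $P(z)<0$ and $\|z_i\|_1<\beta$ for all $i$. For $i=1,\dots,n$ in turn, replace $z_i$ by a minimizer of $P$ over $\{z_i\ge0,\ \|z_i\|_1\le\beta\}$, holding the other blocks fixed.

The value of $P$ stays negative. Since $P$ vanishes at $z_i=0$, the minimizer has a positive coordinate. Suppose that $\|z_i\|_1<\beta$. As a function of that coordinate, $P$ is affine and has an interior minimum, so it is constant. We may therefore raise the coordinate until $\|z_i\|_1=\beta$.

We end with $D_A(\beta q)<0$ for some $q\in\Delta$, and by continuity we may take $q>0$. For $b=\beta^{-1}\log q-Aq$, the point $q$ is a QRE of index $-1$. There is thus a second QRE, and statements 1 and 2 both fail. ∎

### Proof of Theorem 4

*(i) ⇔ (ii).* In Lemma 2, the pure profiles contribute exactly $\prod_i\|z_i\|_1$ to $P$. So (i) implies $D_A\ge1$ everywhere. Conversely, if $\chi(T)<0$, then $P(r\mathbf 1_T)<0$ for large $r$. Since $D_A(0)=1$, the function $D_A$ then has a zero.

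*(i) ⇔ (iii).* Let $\Pi$ be the Euclidean projection onto $\Delta$, and consider the normal map [23]
$$\Phi(y)=y-\Pi(y)-A\Pi(y).$$
The relations $x=\Pi(y)$ and $y=x+Ax+b$ identify Nash equilibria with solutions of $\Phi(y)=b$. The map $\Phi$ is continuous and differs from the identity by a bounded map, so it has degree one.

For each support $T$, the points whose projection has support $T$ form a polyhedral cell with nonempty interior. On this cell, $\Phi$ is affine with linear part $I-\Pi_T-A\Pi_T$, where $\Pi_T$ is the orthogonal projector onto the range of $N_T$. This matrix is block triangular, and its determinant has the sign of $\chi(T)$.

The images of the cell boundaries and of the singular cells form a null set. For $b$ outside this set, all solutions are regular and their signs sum to one. Under (i), there is thus exactly one solution. If instead $\chi(T)<0$, the image of that cell has positive measure, and almost every $b$ in it has several solutions.

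*Convergence.* Below, $K$ denotes constants independent of $t$. By (7), $D_A\ge1$ and Cramer's rule, (2) holds at $\beta_t$ with $M_t=K(1+\beta_t)^{d-1}$. We may take $\Lambda_t=K(1+\beta_t)^d$, which is nondecreasing in $t$. Then $\bar g_t=(\log\tau)^{o(1)}$. The bounded density gives $\delta(t)\le K/\log\tau$. Hence Proposition 1 applies at all large times.

Passing from $\beta_t$ to $\beta_{t+1}$ changes $F$ uniformly by $O(1/(\tau\log\tau))$. By (2), it moves each target by $O(M_{t+1}/(\tau\log\tau))$. It can only increase the weights $g$. Thus, with $W(t)$ computed at $\beta_t$, for large $t$ we have
$$W(t+1)\le\Big(1-\frac1{2\tau}\Big)W(t)+\frac1{\tau\sqrt{\log\tau}} .$$
For large $\tau$, we also have $\sqrt{\log\tau/\log(\tau+1)}\ge1-1/(4\tau)$. Induction then gives $W(t)\le K/\sqrt{\log\tau}$, for a sufficiently large $K\ge4$.

Let $x^*(\beta)$ be the unique QRE. By part 1 of Proposition 1,
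$$\sup_k|\mu_k(t)-x^*(\beta_t)|\le(\log\tau)^{-1/2+o(1)} .$$
The same bound holds for strategies, since the Lipschitz constant of $F$ is $O(\beta_t)$.

Finally, the graph of $\beta\mapsto x^*(\beta)$ is definable in the real exponential field. This structure is o-minimal by Wilkie's theorem [29], so every bounded definable function of one variable has a limit at infinity. A strategy that is not a best response to the limit receives vanishing logit probability. The limit is therefore a Nash equilibrium. ∎

### Proof of Theorem 5

*Part 1.* Since the exponent distributions agree, each $\theta_a$ is a scalar. Let $M_0=\max_{\theta\in[0,1]}\|(I-\theta J)^{-1}\|$, which is finite by hypothesis. Put
$$R(x)=F(x)-x^*-J(x-x^*).$$
Let $X$ be the affine hull of $\Delta$. Choose a closed ball $U\subset\Delta$ of $X$, centered at $x^*$, on which $R$ is $1/(2M_0)$-Lipschitz. Let $\pi$ be the projection onto $U$, and define on $X$
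$$\tilde F(x)=x^*+J(x-x^*)+R(\pi(x)).$$
By the contraction principle, $Z=\theta\tilde F(Z)+(1-\theta)p$ has a unique solution for each scalar $\theta\in[0,1]$ and each $p\in X$. The bound (2) holds on $X$ with $M=2M_0$.

The proof of Proposition 1 applies verbatim to $\tilde F$ and bounded beliefs in $X$. By (3), for large $\lambda$ it applies from time $0$. Using (2) at $x^*$ gives
$$W(0)\le(1+n\Lambda)\sup_k|\mu_k(0)-x^*|.$$
If this is small, all beliefs stay in $U$ and converge to $x^*$. On $U$ we have $\tilde F=F$, so the trajectory solves (1).

*Part 2.* Let $Jv=\rho v$ with $\rho>1$ and $v\ne0$. The linearization has solutions $y_k(t)v$, where $y_k(0)=1$ and
$$y_k(t+1)=y_k(t)+\alpha_k(t)\big(\rho\bar y(t)-y_k(t)\big).$$
Here $\bar y$ is the mean of $y_k$, which is the same in every population. By induction, $y_k\le\rho\bar y$ and each $y_k$ is nondecreasing. If $\bar y$ had a finite limit $y_\infty\ge1$, every $y_k$ would tend to $\rho y_\infty$. This would force $y_\infty=\rho y_\infty$, which is impossible. ∎

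## Appendix C: Proof omitted in Section 5

### Proof of Proposition 2

For $0<\varepsilon<1$, put $B_0=\operatorname{circ}(1,\varepsilon,-\varepsilon)$ and $C_0=\operatorname{circ}(\varepsilon,1,-\varepsilon)$. Corresponding minors of these matrices are nonzero and have the same sign:

- This is clear for the entries.
- Up to common signs, the $2\times2$ minors are $(1+\varepsilon^2,\ \varepsilon^2+\varepsilon,\ \varepsilon^2-\varepsilon)$ for $B_0$ and $(\varepsilon^2+\varepsilon,\ 1+\varepsilon^2,\ \varepsilon^2-\varepsilon)$ for $C_0$.
- Both determinants equal $1+3\varepsilon^2$.

As $\varepsilon\to0$, the eigenvalues of $-B_0C_0^\top$ tend to the cube roots of $-1$. Fix $\varepsilon$ so that one of them has positive real part.

Index the strategies by $0,1,2,3$, and let $\Sigma=\operatorname{diag}(R,R^2,R^3)$. Obtain $B$ and $C$ from $\Sigma B_0\Sigma$ and $\Sigma C_0\Sigma$ by adding a zero row and a zero column with index $0$. In (4), use the smallest strategies $s_0,t_0$ of the support as bases. For $s>s_0$ and $t>t_0$,
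$$R^{-s-t}\big(B_{st}-B_{s_0t}-B_{st_0}+B_{s_0t_0}\big)\to(B_0)_{st}\qquad(R\to\infty),$$
and likewise for $C$. We may thus fix $R$ so large that all the products (4) are strictly positive.

Let both blocks of $q$ give probability $\zeta R^{-2s}$ to strategy $s=1,2,3$, and the remainder to strategy $0$. Take $b=-Aq$, so that $q$ is a completely mixed Nash equilibrium. The nonzero eigenvalues of $H(q_1)A_{12}H(q_2)A_{21}$ are those of
$$\zeta^2\big(-\Sigma^{-1}B_0C_0^\top\Sigma+O(\zeta)\big).$$
For small $\zeta>0$, one of them has positive real part. Since $\chi\ne0$ on the full support, the completely mixed equilibrium varies continuously with the game. Determinacy and the eigenvalue property therefore persist on an open set of games.

Fix a game in this set, and let $T$ be the full support. The QRE solves
$$N_T^\top\big(Ax+b-\beta^{-1}\log x\big)=0.$$
By the implicit function theorem and uniqueness of the QRE, it tends to the completely mixed equilibrium as $\beta\to\infty$. So for large $\beta$, the product $J_{12}J_{21}$ of the blocks of $DF$ has an eigenvalue $\rho$ with $\operatorname{Re}\rho>1$.

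If one population responds instantaneously, the linearized dynamics of the other have the eigenvalue $\rho-1$, which is unstable. For finite rates, every root $w$ of
$$(1+w/r_1)(1+w/r_2)=\rho$$
is an eigenvalue of the linearization. For real $\rho>1$, one root is positive. As $\rho$ varies in the half-plane $\operatorname{Re}\rho>1$, no root crosses the imaginary axis, because the left side has real part at most $1$ on that axis. Hence there is always a root with positive real part. ∎

## References

1. M. Benaïm and M. W. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games Econ. Behav.* 29, 1999.
2. V. S. Borkar. Stochastic approximation with two time scales. *Systems Control Lett.* 29, 1997.
3. Y.-W. Cheung and D. Friedman. Individual learning in normal form games: some laboratory results. *Games Econ. Behav.* 19, 1997.
4. A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.
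5. M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.
6. D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theor. Econ.* 1, 2006.
7. D. Fudenberg and D. M. Kreps. Learning mixed equilibria. *Games Econ. Behav.* 5, 1993.
8. D. Fudenberg and S. Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. *Games Econ. Behav.* 71, 2011.
9. F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games Econ. Behav.* 60, 2007.
10. S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.* 93, 2003.
11. J. Hofbauer and E. Hopkins. Learning in perturbed asymmetric games. *Games Econ. Behav.* 52, 2005.
12. J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica* 70, 2002.
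13. S. Hu, H. Soh and G. Piliouras. Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929, 2023.
14. A. Hussain, F. Belardinelli and G. Piliouras. Asymptotic convergence and performance of multi-agent Q-learning dynamics. *AAMAS*, 2023.
15. A. Hussain, D. Leonte, F. Belardinelli and G. Piliouras. On the stability of learning in network games with many players. *AAMAS*, 2024.
16. J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games Econ. Behav.* 5, 1993.
17. S. Leonardos, G. Piliouras and K. Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. *NeurIPS*, 2021.
18. D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Ann. Appl. Probab.* 13, 2003.
19. R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.* 10, 1995.
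20. K. G. Murty. Note on a Bard-type scheme for solving the complementarity problem. *Opsearch* 11, 1974.
21. N. Masuda. Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players. arXiv:0803.1023, 2008.
22. F. Parise and A. Ozdaglar. A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. *Games Econ. Behav.* 114, 2019.
23. S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.* 17, 1992.
24. L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.
25. C. Sparrow, S. van Strien and C. Harris. Fictitious play in 3×3 games: the transition between periodic and chaotic behaviour. *Games Econ. Behav.* 63, 2008.
26. S. A. Toonsi and J. S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.
27. S. van Strien and C. Sparrow. Fictitious play in 3×3 games: chaos and dithering behaviour. *Games Econ. Behav.* 73, 2011.
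28. T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
29. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
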